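# A Short Proof of the Formula for the Nearest Unstable Monic Polynomial

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let a monic polynomial $f$ of degree $n\ge1$ have all its roots in an open set $\mathcal D\subsetneq\mathbb C$. For convex $\mathcal D$, Hitz and Kaltofen showed that a nearest monic polynomial of degree $n$ with a root outside $\mathcal D$, in the Euclidean norm, is found by minimizing an explicit function along $\partial\mathcal D$. We prove this, without convexity, from Pythagoras' theorem, the extreme value theorem and factorization into linear factors. A one-line inequality takes the place of the theorem on continuity of roots. The same line serves for real coefficients, and it gives the reduction to the boundary in every norm. For rational data and piecewise rational boundaries, we recover the polynomial-time algorithms in the Euclidean norm.

## 1 Introduction

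Work on the radius of stability of a polynomial addresses two questions: what it costs to place a root at a *given* point, and *which* points need to be examined. The main result of Hitz and Kaltofen [4] answers both. Their Theorem 2 gives the cost and the optimal perturbation in the $l^2$-norm, and their Theorem 1 confines the search to the boundary of the stability domain. Their Theorem 3 gives the corresponding formulas for real Hurwitz polynomials.

The answer to the first question is derived in [4] from a parametrized least squares problem, following Karmarkar and Lakshman [6, 7]. Stetter [15] observed that duality of norms gives it at once; see also Mosier [9] and Rezvani and Corless [13]. Real perturbations are treated by Qiu and Davison [12], Graillat and Langlois [2], and Hutton [5]. This step already has a proof of a few lines. We include one, in the form of Pythagoras' theorem, and claim no improvement on it.

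Our simplification concerns the second question. The proof in [4] follows the roots along a segment of polynomials until one meets the boundary, and quotes the theorem on continuity of roots. For related boundary reductions see Kogan [8] and Sekigawa [14]. Another route, familiar from the theory of stability radii [3], applies the maximum principle outside the domain. After either argument, one must still show that the minimum is attained.

We take the minimum first, over the whole complement of the domain. All nearer polynomials are then stable, and evaluating them at one fixed point shows that this point is on the boundary. No root is followed or counted. The two ideas behind this are old. Moving a minimizer toward the given point is a standard device in nearness problems. Estimating the value of a polynomial by the distances to its roots goes back at least to Ostrowski [11], and is a preliminary step in the proof of continuity of roots by Nathanson and Ross [10, Theorem 4]. Our point is that this estimate alone suffices.

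The complete proof of the main result consists of Lemma 1 and Theorems 1 and 2. Afterwards we treat real coefficients, other norms and the leading coefficient. The appendix contains the analysis of the running time.

## 2 Preliminaries

Throughout, $n\ge1$, and $\mathcal M_n$ is the set of monic polynomials of degree $n$ in $\mathbb C[z]$. We write $\mathbf i$ for the imaginary unit and put $0^0=1$. For polynomials of degree less than $n$, such as differences of members of $\mathcal M_n$, let

$$\langle p,q\rangle=\sum_{k=0}^{n-1}p_k\bar q_k,\qquad \|p\|^2=\langle p,p\rangle .$$

Let $\mathcal D\subsetneq\mathbb C$ be a non-empty open set, so that $\partial\mathcal D=\overline{\mathcal D}\setminus\mathcal D$. A member of $\mathcal M_n$ is *stable* if it has no root outside $\mathcal D$, and *unstable* otherwise. The *radius of stability* of a stable polynomial is its distance from the unstable ones.

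**Lemma 1** *Let $f,p\in\mathcal M_n$, and suppose that $tf+(1-t)p$ is stable for all $0<t\le1$. Then every root $\alpha$ of $p$ lies in $\overline{\mathcal D}$.*

PROOF: Fix $t$, write $tf+(1-t)p=\prod_{j=1}^n(z-z_j)$ with $z_j\in\mathcal D$, and evaluate at $\alpha$:

$$t\,|f(\alpha)|=\prod_{j=1}^n|\alpha-z_j|\ \ge\ \operatorname{dist}(\alpha,\mathcal D)^n. \tag{1}$$

Since $t$ can be arbitrarily small, $\operatorname{dist}(\alpha,\mathcal D)=0$. □

## 3 The Nearest Polynomial with a Prescribed Root

**Problem 1** *For $f\in\mathcal M_n$ and $\alpha\in\mathbb C$, minimize $\|f-p\|$ over all $p\in\mathcal M_n$ with $p(\alpha)=0$.*

Put

$$K_\alpha(z)=\sum_{k=0}^{n-1}\bar\alpha^kz^k,\qquad S(\alpha)=\sum_{k=0}^{n-1}|\alpha|^{2k}\ge1 .$$

By definition, $\langle q,K_\alpha\rangle=q(\alpha)$ whenever $\deg q<n$. In particular, $\|K_\alpha\|^2=K_\alpha(\alpha)=S(\alpha)$.

**Theorem 1** ([4, Theorem 2]) *Problem 1 has a unique solution. This solution and its squared distance from $f$ are*

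$$f_\alpha=f-\frac{f(\alpha)}{S(\alpha)}K_\alpha,\qquad \mathcal N(\alpha)=\frac{|f(\alpha)|^2}{S(\alpha)}. \tag{2}$$

*Thus the perturbation $\delta=f-f_\alpha$ has coefficients $\delta_k=\bar\alpha^kf(\alpha)/S(\alpha)$ for $0\le k<n$.*

PROOF: From (2), $f_\alpha\in\mathcal M_n$, $f_\alpha(\alpha)=0$ and $\|f-f_\alpha\|^2=\mathcal N(\alpha)$. Let $p\in\mathcal M_n$ vanish at $\alpha$. Then so does $f_\alpha-p$, which is therefore orthogonal to $K_\alpha$, and hence to $f-f_\alpha$. Consequently

$$\|f-p\|^2=\mathcal N(\alpha)+\|f_\alpha-p\|^2. \qquad\square$$

## 4 The Nearest Unstable Polynomial – Complex Case

**Problem 2** *For a stable $f\in\mathcal M_n$, minimize $\|f-p\|$ over all unstable $p\in\mathcal M_n$.*

**Theorem 2** *Let $\mathcal D\subsetneq\mathbb C$ be open and let $f\in\mathcal M_n$ be stable. Then $\mathcal N$ attains a minimum on $\partial\mathcal D$, and the solutions of Problem 2 are exactly the polynomials $f_\zeta$ for which $\zeta\in\partial\mathcal D$ attains it. The radius of stability is*

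$$\rho=\min_{\zeta\in\partial\mathcal D}\frac{|f(\zeta)|}{\sqrt{1+|\zeta|^2+\dots+|\zeta|^{2n-2}}}. \tag{3}$$

PROOF: The function $\mathcal N$ is continuous, and $\mathcal N(\alpha)\sim|\alpha|^2$ as $\alpha\to\infty$. So it attains a minimum $\rho^2$ on the closed set $\mathbb C\setminus\mathcal D$, with $\rho>0$ because $f$ is stable. By Theorem 1, a polynomial $p\in\mathcal M_n$ with a root $\alpha\notin\mathcal D$ satisfies $\|f-p\|\ge\rho$, with equality exactly when $\mathcal N(\alpha)=\rho^2$ and $p=f_\alpha$.

It remains to show that each such minimizer $\alpha$ lies on $\partial\mathcal D$. For $0<t\le1$, the polynomial $tf+(1-t)f_\alpha$ is at distance $(1-t)\rho<\rho$ from $f$, so it is stable. Lemma 1 gives $\alpha\in\overline{\mathcal D}\setminus\mathcal D$. □

This completes the proof of the main result. It includes [4, Theorem 1]: for any unstable $\hat f\in\mathcal M_n$, a solution $f_\zeta$ has a root on $\partial\mathcal D$ and satisfies $\|f-f_\zeta\|\le\|f-\hat f\|$.

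**Example 1** *Let $f=z^2+z+1$, and let $\mathcal D$ be the open left half-plane. With $u=1+t^2$,*

$$\mathcal N(\mathbf it)=\frac{t^4-t^2+1}{1+t^2}=u-3+\frac3u .$$

*The minimum is at $u=\sqrt3$, so $\rho=\sqrt{2\sqrt3-3}\approx0.681$.*

Suppose that $\partial\mathcal D$ is a finite union of *segments* $\gamma(I)$, where $I$ is a real interval, possibly unbounded or a single point, and $\gamma$ is differentiable. Theorem 2 then justifies the procedure of [4], which we state with the endpoints included.

**Algorithm C:**

C1: For each segment, collect the endpoints that belong to $I$ and the zeros of $(\mathcal N\circ\gamma)'$ in $I$. If $\mathcal N\circ\gamma$ is constant, take one point of $I$ instead.

C2: Among these parameters $\tau$, over all segments, choose one with least $\mathcal N(\gamma(\tau))$, and return $f_{\gamma(\tau)}$.

**Remarks:**

- The procedure is correct because the minimum is attained, and a minimizing parameter is an endpoint or a stationary point. Its running time for rational segments is given in Theorem 5.
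- Since $\mathcal N$ tends to infinity, the procedure also finds a nearest polynomial with a root on any other non-empty closed locus made of finitely many segments.

## 5 The Nearest Unstable Polynomial – Real Case

Lemma 1 involves no norm, and it uses only the segment from $p$ to $f$. It therefore applies equally well when the coefficients are restricted.

**Theorem 3** *Let $\mathcal F\subseteq\mathcal M_n$ be a closed convex set containing a stable $f$ and an unstable $\hat f$. In any norm on the coefficients, $\mathcal F$ has an unstable member nearest to $f$. Every such member has all its roots in $\overline{\mathcal D}$, and so has a root on $\partial\mathcal D$.*

PROOF: The pairs $(p,\alpha)$ with

$$p\in\mathcal F,\qquad \|f-p\|\le\|f-\hat f\|,\qquad \alpha\notin\mathcal D,\qquad p(\alpha)=0$$

form a non-empty closed set. It is bounded, since $\alpha^n=-\sum_{k<n}p_k\alpha^k$ implies $|\alpha|\le\max(1,\sum_{k<n}|p_k|)$. Hence $\|f-p\|$ attains a minimum on it. If $p$ is a nearest unstable member, then for $0<t\le1$ the polynomial $tf+(1-t)p\in\mathcal F$ is strictly nearer to $f$, and so is stable. Apply Lemma 1. □

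Now let $f$ be real, let $\mathcal F$ consist of the real members of $\mathcal M_n$, and return to the $l^2$-norm. Write $\mathcal N_{\mathbb R}(\alpha)$ for the least value of $\|f-p\|^2$ over $p\in\mathcal F$ with $p(\alpha)=0$. For real $\alpha$, the polynomial $f_\alpha$ is real, so $\mathcal N_{\mathbb R}(\alpha)=\mathcal N(\alpha)$. If $n=1$, only real roots occur, and one moves the root of $f$ to a nearest point of $\mathbb R\setminus\mathcal D$, if there is one. Assume from now on in this section that $n\ge2$.

For non-real $\alpha$, we use the standard splitting of the constraint into real and imaginary parts (compare [12, 2, 5]). Put

$$\mathbf A=\begin{bmatrix}1&\Re\alpha&\cdots&\Re(\alpha^{n-1})\\0&\Im\alpha&\cdots&\Im(\alpha^{n-1})\end{bmatrix},\qquad \mathbf b=\begin{bmatrix}\Re f(\alpha)\\ \Im f(\alpha)\end{bmatrix}.$$

**Theorem 4** *Let $f\in\mathcal M_n$ be real, $n\ge2$, and $\alpha\notin\mathbb R$.*

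a) *The nearest real member of $\mathcal M_n$ with root $\alpha$ is unique. It is $f-\delta$, where*

$$\delta=\mathbf A^{tr}(\mathbf A\mathbf A^{tr})^{-1}\mathbf b,\qquad \mathcal N_{\mathbb R}(\alpha)=\mathbf b^{tr}(\mathbf A\mathbf A^{tr})^{-1}\mathbf b. \tag{4}$$

b) ([4, Theorem 3]) *Let $\alpha=\mathbf it$ with real $t\ne0$, and write $f(z)=g(z^2)+zh(z^2)$. Put*

$$S_0=\sum_{k=0}^{\lceil n/2\rceil-1}t^{4k},\qquad S_1=\sum_{k=0}^{\lfloor n/2\rfloor-1}t^{4k}.$$

*Then, for coefficient indices below $n$,*

$$\delta_{2k}=\frac{(-t^2)^kg(-t^2)}{S_0},\quad \delta_{2k+1}=\frac{(-t^2)^kh(-t^2)}{S_1},\quad \mathcal N_{\mathbb R}(\mathbf it)=\frac{g(-t^2)^2}{S_0}+\frac{h(-t^2)^2}{S_1}. \tag{5}$$

PROOF: The constraint is $\mathbf A\delta=\mathbf b$, and the first two columns show that $\mathbf A$ has rank two. The vector in (4) is a solution and lies in the row space of $\mathbf A$. Any other solution differs from it by a vector orthogonal to that space, so Pythagoras' theorem gives a).

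For $\alpha=\mathbf it$, the rows of $\mathbf A$ are $[1,0,-t^2,0,\dots]$ and $t\,[0,1,0,-t^2,\dots]$. Thus $\mathbf A\mathbf A^{tr}=\operatorname{diag}(S_0,t^2S_1)$ and $\mathbf b=[g(-t^2),\,t\,h(-t^2)]^{tr}$, and (4) becomes (5). □

If $f$ is stable, Theorems 3 and 4 show that its squared real radius of stability is $\min_{\zeta\in\partial\mathcal D}\mathcal N_{\mathbb R}(\zeta)$.

The condition $t\ne0$ in b) is necessary, although it is not stated in [4, Theorem 3]. At $t=0$, the expressions in (5) delete the two lowest coefficients of $f$. This gives the nearest multiple of $z^2$, whereas a root at $0$ requires deleting only the constant term.

**Example 2** *For the data of Example 1, $\mathcal N_{\mathbb R}(\mathbf it)=(1-t^2)^2+1$ when $t\ne0$, while $\mathcal N_{\mathbb R}(0)=1$. The real radius is $1$, attained by $z^2+1$ and by $z^2+z$.*

**Algorithm R:**

R1: Cut the segments into pieces that lie in the real axis and pieces that avoid it.

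R2: Run Algorithm C on these pieces, taking values and perturbations from (2) on the former and from (4) on the latter.

A bound on the running time needs a finite description of the boundary, since a merely smooth segment can have infinitely many isolated stationary points. We use rational segments, for which step C1 is a polynomial equation. They cover the Hurwitz and Schur cases.

**Theorem 5** *Let $f\in\mathcal M_n$ be stable with coefficients in $\mathbb Q(\mathbf i)$; for Algorithm R, let $f$ be real and $n\ge2$. Let $\partial\mathcal D$ be given by finitely many segments $\gamma(I)$, where $\gamma\in\mathbb Q(\mathbf i)(t)$ has no pole in $I$ and the endpoints of $I$ are real algebraic or infinite. Assume that all polynomials are encoded densely. Then Algorithms C and R compute the respective radius of stability, and the coefficients of a nearest unstable polynomial, to within $2^{-s}$ in time polynomial in $s$ and the input length.*

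PROOF: See appendix 8.1. □

## 6 Extensions

### 6.1 The Maximum Norm

Theorem 3 reduces the search to the boundary in every norm, so only the cost of a prescribed root changes. For the $l^\infty$-norm we recall the known argument [9, 15]. The constraint $\delta(\alpha)=f(\alpha)$ implies

$$\|\delta\|_\infty\ge\frac{|f(\alpha)|}{\sum_{j<n}|\alpha|^j}.$$

Equality holds for $\delta_k=\omega^kf(\alpha)/\sum_{j<n}|\alpha|^j$, where $\omega=\bar\alpha/|\alpha|$, or $\omega=1$ if $\alpha=0$. This perturbation is real when $f$ and $\alpha$ are, which proves formula (10) of [4].

### 6.2 Weights

For positive weights $w_k$, use $\langle p,q\rangle=\sum w_kp_k\bar q_k$, together with

$$K_\alpha(z)=\sum_{k<n}w_k^{-1}\bar\alpha^kz^k,\qquad S(\alpha)=\sum_{k<n}w_k^{-1}|\alpha|^{2k}.$$

We still have $\langle q,K_\alpha\rangle=q(\alpha)$, and $\mathcal N$ still tends to infinity. Theorems 1 and 2 follow as before, with $\sqrt{S(\zeta)}$ as the denominator in (3).

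### 6.3 A Variable Leading Coefficient

Allow all $n+1$ coefficients to vary, over $\mathbb C$ or over $\mathbb R$, in the unweighted $l^2$-norm. Count a drop in degree as instability. Let $f$ be stable with leading coefficient $a_n$. The cheapest drop in degree costs $|a_n|$.

Suppose that some unstable polynomial lies at distance $\epsilon<|a_n|$. Within distance $\epsilon$ of $f$, all leading coefficients have modulus at least $|a_n|-\epsilon$. The roots therefore stay bounded, and (1) becomes

$$t\,|f(\alpha)|\ge(|a_n|-\epsilon)\operatorname{dist}(\alpha,\mathcal D)^n.$$

So the proof of Theorem 3 applies. In all cases, the radius of stability is the smaller of $|a_n|$ and the distance from $f$ to the polynomials that vanish somewhere on $\partial\mathcal D$. The cost at each point is given by (2) or (4), with exponents now running up to $n$.

## 7 Conclusions

The existence of a nearest unstable polynomial requires a minimum argument in any case. Once that argument is made on the complement of $\mathcal D$, the reduction to the boundary costs only inequality (1). Continuity of roots, the connectedness argument for a crossing, and the maximum principle can all be left out. The shorter proof applies to every open $\mathcal D\subsetneq\mathbb C$, and it describes all nearest unstable monic polynomials.

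## 8 Appendix

### 8.1 Proof of Theorem 5

A real algebraic number is represented by an integer polynomial and an isolating interval. We use the following standard facts [1, Chapters 8 and 10]. For densely encoded $F,G\in\mathbb Z[t]$ with $F\ne0$, one can in polynomial time compute their gcd, isolate the real roots of $F$, and find the sign of $G$ at each of them. The roots can be refined to $s$ bits in time polynomial also in $s$. Resultants of bivariate integer polynomials are computable in polynomial time. These facts are needed only for the running time.

Write $\gamma=P/Q$, with $P\in\mathbb Z[\mathbf i][t]$ and $Q\in\mathbb Z[t]$ of degree at most $d$. Either $\Im P$ vanishes identically, or step R1 cuts $I$ at no more than $d$ points. Each cut point is kept as a one-point segment.

After substituting $\alpha=\gamma(t)$, the quantities $f(\alpha)$ and $S(\alpha)$ and the entries of $\mathbf A$ and $\mathbf A\mathbf A^{tr}$ are sums of at most $n+1$ terms over the common denominator $Q^{2n}$. Each entry of (2) or (4) takes a bounded number of further operations. Thus on each piece the squared distance, and the real and imaginary parts of each $\delta_k$, are rational functions over $\mathbb Q$ without poles on that piece. They have degree $O(nd)$ and polynomial bit length.

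Step C1 therefore produces polynomially many parameters $\tau$, each a root of a non-zero integer polynomial $F$ of polynomial size. Let $U/V$ be one of the above rational functions, in lowest terms. Its value at $\tau$ is a root of

$$\operatorname{Res}_t\bigl(F(t),\,yV(t)-U(t)\bigr)\in\mathbb Z[y],$$

which is non-zero because $U$ and $V$ have no common root. The signs of $V(\tau)$ and of $rV(\tau)-U(\tau)$, for the rational endpoints $r$ of the isolating intervals, identify which root it is.

Two such values are compared exactly by isolating the roots of the product of their defining polynomials. This carries out step C2 in polynomial time. Finally, refine the real and imaginary parts of the coefficients to within $2^{-s-1}$, and the squared radius to within $2^{-2s-2}$. Taking the square root of a non-negative approximation of the latter, to within $2^{-s-1}$, gives the radius to within $2^{-s}$. □
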